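# The Minimax Exponent for Convex Edges under an Unknown Blur of Order Below One Half

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of an image from one blurred copy in white noise of level $\varepsilon$ when the blur is unknown. The image is a uniformly convex object on a zero background, with $C^\beta$ edge and intensity ($\beta\ge2$) and a jump bounded below. The kernel is compactly supported, normalized and possibly signed. Its Fourier transform has the size of a Bessel multiplier of order $0<\alpha<\frac12$ in a fixed complex strip. We prove that the minimax mean square error is $\varepsilon^\gamma$ up to logarithmic factors, where
$$\gamma=\min\Big\{1,\ \frac{2\beta}{2\beta+4\alpha-1},\ \frac{8\beta}{(2\beta+1)(2\alpha+3)}\Big\}.$$
For $C^2$ edges this is slower, by a power of $\varepsilon$, than the shearlet rate for a known Riesz or Bessel transform.

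**Keywords** blind deconvolution; Riesz transform; Bessel transform; minimax error; constant width.

**AMS subject classifications** 62G05, 62C20, 42B10

## 1. Introduction

Edge recovery from indirect data is usually studied in the model
$$Y=Kf+\varepsilon W,\tag{1.1}$$
where $W$ is white noise and $f$ is $C^2$ away from a $C^2$ curve. In 2002, Candès and Donoho ([2]) found the rate $\varepsilon^{4/5}$, up to logarithms, for the Radon transform. For Riesz and Bessel transforms of order $0<\alpha<\frac12$, Hu and Liu ([8]) obtained the upper bound $\varepsilon^{4/(3+4\alpha)}\log(1/\varepsilon)$, and Hu ([7]) stated a lower bound with the same power.

Hu treats the two transforms by one argument, which uses essentially only the size of the operator. This suggests a question: is it enough for the statistician to know only that size? We therefore take $Kf=k*f$ with an unknown kernel satisfying $|\hat k(\xi)|\sim(1+|\xi|)^{-\alpha}$, and study
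$$\mathcal M(\varepsilon)=\inf_{\tilde f}\ \sup_{f\in\mathcal F,\ k\in\mathcal K}E\|\tilde f-f\|_2^2 .$$
A smooth background would make $f$ unidentifiable, because $k*(f+u*f)=(k+u*k)*f$ for smooth $u$. So $\mathcal F$ consists of objects on a zero background, which we take to be uniformly convex, with $C^\beta$ edge and intensity. The kernels in $\mathcal K$ are compactly supported and normalized, and obey the size condition in a complex strip. They need not be symmetric or positive.

Goldenshluger and Zeevi ([4]) estimated convex boundaries under a known kernel. Hall and Qiu treated unknown kernels that are parametric ([5]) or are observed on a test pattern ([6]). The idea of separating image and blur through the complex zeros of their transforms goes back to Lane and Bates ([9]). Kobayashi showed that the zeros belonging to a convex body encode its width and its ratios of antipodal curvatures; see Bianchi ([1]). We use both ideas, together with hypercubes as in [2, 7] and probe functionals in the spirit of [3].

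This paper determines the exponent of $\mathcal M(\varepsilon)$ for all $0<\alpha<\frac12$ and $\beta\ge2$. For $\beta=2$ it is
$$\min\Big\{1,\frac{16}{15+10\alpha}\Big\}<\frac4{3+4\alpha}.$$
If $k\in\mathcal K$ were known, a bounded Fourier multiplier and some added noise would turn $Y$ into Bessel data of noise level $C\varepsilon$, and the bound of [8] would apply. So the answer to the question is no, throughout the range $0<\alpha<\frac12$.

The loss has two causes. First, the phase of the kernel can disguise a body of constant width as a disc, which gives the first two terms of $\gamma$. Second, a random phase hides all frequencies at which individual Fourier coefficients are below the noise, which gives the third. The matching upper bound rests on a Cauchy integral that cancels the error in the kernel to first order.

## 2. Main Theorem

Let $\mathbb D$ be the closed unit disc, $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\hat v(\xi)=\int e^{-i\xi\cdot x}v(x)dx$. For compactly supported $v$, put
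$$v_\theta(z)=\hat v(z\theta)\qquad(\theta\in S^1,\ z\in\mathbb C,\ y:=\operatorname{Im}z).$$
Directions are identified with angles, but $-\theta$ always means the antipode. Thus $v_\theta(z)=v_{-\theta}(-z)$. We fix $0<\alpha<\frac12$, $\beta\ge2$ and $A\ge4$, and set
$$p=\tfrac32+\alpha,\qquad\lambda=\log(1/\varepsilon).$$
Constants, including those in $\lesssim$ and in the two-sided relation $\sim$, depend only on the parameters of the classes. The noise level $\varepsilon$ is small.

**Definition 1** $\mathcal F$ is the set of images $f=\varphi1_B$, where $B\subset\mathbb D$ is a convex body with support function $h_B$, $\varphi$ is real, and
$$\|h_B\|_{C^\beta}\le A,\quad h_B+h_B''\ge1/A,\quad\|\varphi\|_{C^\beta(\mathbb R^2)}\le A,\quad\varphi\ge1/A\ \text{ on }\partial B.$$

An image is always given together with its pair $(\varphi,B)$. The function $h_B+h_B''$ is the radius of curvature, so $B$ is a union of discs of radius $1/A$ by Blaschke's rolling theorem ([10]).

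**Lemma 1** There are $\tau\ge1$ and $c>0$, depending only on $A$, such that the following hold for $f\in\mathcal F$.

(a) $|\hat f(\xi)|\lesssim\langle\xi\rangle^{-3/2}$ on $\mathbb R^2$, and $|f_\theta(z)|\sim e^{yh_B(\theta)}|z|^{-3/2}$ for $y\ge\tau$.

(b) For $\rho\ge\tau$ and real $|s|\le c\rho^{-1/2}$, the continuation to complex angles satisfies $|f_{\theta+is}(i\rho)|\sim e^{\rho h_B(\theta)}\rho^{-3/2}$.

(c) If $h_B=\frac12+t$ with $t(-\theta)=-t(\theta)$ and $\kappa=\|t+t''\|_\infty\le\frac14$, then
$$|e^{i\rho t(\theta)}\hat1_B(\rho\theta)-\hat1_{\mathbb D/2}(\rho\theta)|\lesssim\kappa\rho^{-3/2}\qquad(\rho\ge1).$$

**Proof.** (a) Let $\ell\sim1$ be the width of $B$ in direction $\theta$. Let $q(s)$ be the integral of $\varphi$ over the chord $\theta\cdot x=h_B(\theta)-s$. Then
$$f_\theta(z)=e^{-izh_B(\theta)}\int_0^\ell e^{izs}q(s)ds.$$
Let $b_-(s)<b_+(s)$ be the endpoints of the chord. At either endpoint, let $\phi$ be the angle between the outer normal and $\theta$, and $\varrho(\phi)$ the radius of curvature. Then
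$$s=\int_0^\phi\varrho\sin,\quad\ell-s=\int_\phi^\pi\varrho\sin,\quad\pm b_\pm'=\cot\phi,\quad\mp b_\pm''=\frac1{\varrho\sin^3\phi}.\tag{2.1}$$
With $d=\min(s,\ell-s)$ we get $\sin^2\phi\sim d$. Hence $|q'|\lesssim d^{-1/2}$ and $-q''=q_1+O(1/d)$, where $q_1\sim d^{-3/2}$. For $y\ge0$ and $|z|\ge1$, two integrations by parts give
$$-z^2\int_0^\ell e^{izs}q\,ds=-\int_0^{\ell/2}(1-e^{izs})q''ds-\int_{\ell/2}^\ell(e^{iz\ell}-e^{izs})q''ds+O(|q'(\ell/2)|).\tag{2.2}$$
The right side equals
$$\int_0^{\ell/2}(1-e^{izs})q_1ds+O\big(\log(2+|z|)+e^{-y\ell/2}|z|^{1/2}\big).$$
This integral is $O(|z|^{1/2})$. Its integrand has nonnegative real part, and for large $|z|$ the interval $s\le1/|z|$ contributes at least $c|z|^{1/2}$ to that real part. Taking $\tau$ large proves (a).

(b) The complex direction is $\theta\cosh s+i\theta^\perp\sinh s$. Put $\rho'=\rho\cosh s=\rho+O(1)$, and let $x_0\in\partial B$ have normal $\theta$. The chord at depth $d$ lies within $C\sqrt d$ of $x_0$. Therefore
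$$|f_{\theta+is}(i\rho)-e^{i\rho\sinh s\,\theta^\perp\cdot x_0}f_\theta(i\rho')|\lesssim\rho|s|\,e^{\rho'h_B(\theta)}\rho^{-2}.$$
Now apply (a) and take $c$ small.

(c) Here $\ell=1$ and $\varrho=\frac12+O(\kappa)$. By (2.1), $\sin^2\phi=4s(1-s)(1+O(\kappa))$. So the difference $q$ between the chord functions of $B$ and $\mathbb D/2$ satisfies $|q''|\lesssim\kappa d^{-3/2}$. It vanishes at $0$ and $1$, whence $|q'(1/2)|\lesssim\kappa$. Apply (2.2) to this $q$. ∎

**Definition 2** $\mathcal K=\mathcal K(L)$ is the set of real distributions $k$ supported in $\mathbb D$ such that $\hat k(0)=1$, $\nabla\hat k(0)=0$ and
$$L^{-1}\le\langle z\rangle^\alpha|k_\theta(z)|\le L\qquad(\theta\in S^1,\ |y|\le2\tau).$$

The normalization removes the ambiguities of brightness and translation. The strip condition holds for sufficiently narrow blurs. Indeed, if $k$ has compact support and $|\hat k|\sim\langle\xi\rangle^{-\alpha}$ on $\mathbb R^2$, then $|\partial_zk_\theta|\lesssim\langle z\rangle^{-\alpha}$ for $|y|\le1$. So the two-sided bound holds in some strip, and shrinking $k$ widens that strip.

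In particular, take a Riesz or Bessel kernel and multiply it by a smooth even cutoff with nonnegative Fourier transform. After shrinking and normalizing, we obtain a kernel $k_*$ supported in $\mathbb D/2$ that satisfies the strip condition. **We fix such a $k_*$ and assume that $L$ is so large that $k_*\in\mathcal K(L/2)$.**

We need three elementary facts. Throughout, $g=\psi1_{B'}$ is a second image and $t=h_B-h_{B'}$.

First, suppose that $B$ and $B'$ contain a common disc of radius $1/(2A)$, and use polar coordinates $(r,\vartheta)$ about its centre. The radial functions $r_B,r_{B'}$ are bounded in $C^\beta$. The outer normals $\nu_B(\vartheta),\nu_{B'}(\vartheta)$ are bi-Lipschitz in $\vartheta$, and $\vartheta\cdot\nu\sim1$. With $\Delta=r_B-r_{B'}$, the definition of a support function gives $t(\nu_{B'})\ge\Delta\,\vartheta\cdot\nu_{B'}$ and $t(\nu_B)\le\Delta\,\vartheta\cdot\nu_B$. Taking positive and negative parts, we obtain
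$$\|t\|_q\sim\|\Delta\|_q\qquad(q=1,2,\infty).\tag{2.3}$$

Second, let $P_\rho$, $\rho=1,2,4,\dots$, be the Fourier projection on $\rho\le\langle\xi\rangle<2\rho$. If $v=P_\rho v$, then $\int\sup_{1/(2A)\le r\le2}|v|^2d\vartheta\lesssim\|v\|_2\|v\|_{H^1}\lesssim\rho\|v\|_2^2$. By duality,
$$\|P_\rho[\varphi(1_B-1_{B'})]\|_2\lesssim\rho^{1/2}\|t\|_2,\qquad\|P_\rho[a\,ds_{\partial B'}]\|_2\lesssim\rho^{1/2}\|a\|_{L^2(\partial B')}.\tag{2.4}$$

Third, let $\Gamma_\pm$ be the lines $y=\pm\frac32\tau$. Let $w>0$ be a weight on $[1,\infty)$ with $w(s)/w(s')\le\max(s/s',s'/s)^2$. For $v\in L^2(2\mathbb D)$,
$$\int_{S^1}\int_{\Gamma_+}|v_\theta(z)|^2w(|z|)^2|z|\,|dz|\,d\theta\sim\int|\hat v(\xi)|^2w(\langle\xi\rangle)^2d\xi.\tag{2.5}$$
Indeed, the restrictions of $v_\theta$ to $\mathbb R$ and to $\Gamma_+$ are obtained from each other by convolution with fixed Schwartz functions. On $\mathbb R$ we use polar coordinates. The region $|\xi|\le1$ is harmless, since $\hat v$ is also reproduced by convolution with a Schwartz function.

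Let $Jv$ be the function $v_\theta(z)$ on $S^1\times\Gamma_+$. For functions $V$ on this set, write
$$\|V\|^2=\int_{S^1}\int_{\Gamma_+}|V|^2|z|^{-1}|dz|\,d\theta,\qquad m_N(z)=\min(1,|z|/N)^p.$$
Let $\mathcal H_N$ be the Hilbert space with norm $\|m_NV\|$.

The next three lemmas serve the upper bound. The first says that the blurred image roughly determines both of its factors.

**Lemma 2** Let $f,g\in\mathcal F$ and $k,k'\in\mathcal K$. Let $R$ be large and $c_0$ a small constant. Suppose that
$$|k_\theta f_\theta-k'_\theta g_\theta|\le c_0R^{-p}/\log R\qquad(\theta\in S^1,\ |z|\le R,\ |y|\le2\tau).$$
Then
$$\|t\|_\infty\lesssim1/R,\qquad|k_\theta/k'_\theta-1|+|f_\theta/g_\theta-1|\lesssim m_R\ \text{ on }\Gamma_\pm.\tag{2.6}$$

**Proof.** Fix $\theta$ and work in $|z|<R$. By Lemma 1(a), the principal logarithm $u=\log(k_\theta f_\theta/k'_\theta g_\theta)$ is holomorphic in the bands $\tau<|y|<2\tau$, and $|u|\lesssim(|z|/R)^p/\log R$ there.

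Let $\omega(y)$ be smooth, equal to $0$ near $|y|\le\tau$ and to $1$ near $|y|\ge2\tau$. Define $H_0=e^{\omega u}k'_\theta/k_\theta$ for $|y|\le2\tau$, and $H_0=f_\theta/g_\theta$ elsewhere. This function is smooth and has no zeros, and $\bar\partial H_0=H_0u\bar\partial\omega$. Put
$$U(\zeta)=\frac{\zeta^2}\pi\int_{|z|<R}\frac{u\,\bar\partial\omega}{z^2(\zeta-z)}\,d\mathrm{Area}(z).$$
Then $\bar\partial U=u\bar\partial\omega$. Since $1<p<2$, we also have $|U(\zeta)|\lesssim|\zeta|^2\langle\zeta\rangle^{p-2}R^{-p}$. So $H=H_0e^{-U}$ is holomorphic without zeros, and $H=1+O(z^2)$ at the origin. By Lemma 1(a),
$$\log|H|=t(\theta)\max(y,0)+t(-\theta)\max(-y,0)+O(1).$$
The mean and the first sine coefficient of this harmonic function vanish on $|z|=R/2$. This gives $|t(\theta)\pm t(-\theta)|\lesssim1/R$.

Hence $\log|H|=O(1)$. The Borel–Carathéodory and Schwarz inequalities give $|\log H|\lesssim|z|^2/R^2$ for $|z|\le R/2$. With the bounds for $u$ and $U$, this proves (2.6) for $|z|\le R/2$. On the rest of $\Gamma_\pm$ both quotients are bounded. ∎

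From now on,
$$R=(\varepsilon\lambda^4)^{-1/p},\qquad N=R/\Lambda,$$
where the large constant $\Lambda$ will be chosen later. In Lemmas 3 and 4, $1\le n\le N$ is an integer, and only the constant in Lemma 3(b) may depend on $\Lambda$.

**Lemma 3** For each $(g,k')\in\mathcal F\times\mathcal K$ there is a bounded linear operator $\mathcal L=\mathcal L_{g,k'}:L^2(2\mathbb D)\to\mathcal H_N$ with the following properties.

(a) If $(f,k)\in\mathcal F\times\mathcal K$ satisfies (2.6), then
$$\|m_N[\mathcal L(k*f-k'*g)-J(f-g)]\|\lesssim\|m_RJ(f-g)\|+R^{-1/2}\|t\|_2+\varepsilon^2.$$

(b) If $\mathcal S$ maps $\mathcal H_N$ to a Hilbert space, with norm at most $1$ and rank at most $4n+2$, then the Hilbert–Schmidt norm satisfies
$$\|\mathcal{SL}\|_{HS}^2\lesssim\lambda^7N^{-1}(1+n^{4\alpha-1}+nN^{2\alpha-1}).$$

**Proof.** Given $V$, put $G=V/(z^2g_\theta)$ and extend it to $\Gamma_-$ by $G_\theta(z)=G_{-\theta}(-z)$. Then $\|G\|_{L^2}\sim\|V\|$. With both lines oriented from left to right, let
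$$\mathcal CG(\zeta)=\frac1{2\pi i}\Big(\int_{\Gamma_+}-\int_{\Gamma_-}\Big)\frac{G_\theta(z)}{z-\zeta}\,dz.$$
For $\zeta\in\Gamma_+$ we take boundary values from above. This defines a bounded operator on $L^2$.

Let $Q_l$ be the projection on the angular mode $e^{il\theta}$. Put $z_l=0$ for $|l|<\lambda^3$. Otherwise put $z_l=i\rho_l$, where $\rho_l$ is the largest power of $2$ not exceeding $\min(N,l^2/\lambda^4)$. With $\chi(z)=e^{-z^2/R^2}$, define
$$\Pi V(\zeta)=\zeta g_\theta(\zeta)\Big[\zeta\,\mathcal CG(\zeta)-\sum_lz_lQ_l\mathcal CG(z_l)\Big],\qquad\mathcal Lv=\Pi[\chi v_\theta/k'_\theta].$$
For $a\in L^2(S^1)$, Lemma 1(a) gives
$$\|m_N\zeta g_\theta a\|\sim N^{-1/2}\|a\|_2.\tag{2.7}$$
By Cauchy–Schwarz, $\|z_lQ_l\mathcal CG(z_l)\|_2\lesssim N^{1/2}\|Q_lG\|_{L^2}$. Hence
$$\|m_N\Pi V\|\lesssim\|V\|.\tag{2.8}$$

(a) Put $b=k_\theta/k'_\theta-1$ and $F=f_\theta/g_\theta-1$. Then
$$\mathcal L(k*f-k'*g)=\Pi[\chi bg_\theta]+\Pi[\chi(1+b)g_\theta F].$$
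The function $b$ has a double zero at the origin, so $\chi b/z^2$ is holomorphic in $|y|<2\tau$. Its Cauchy integral vanishes above $\Gamma_+$, and the first term is therefore zero. Moreover $|\chi(1+b)-1|\lesssim m_R$ on $\Gamma_+$. By (2.8), it remains to compare $\Pi[g_\theta F]$ with $g_\theta F=J(f-g)$.

Since $|1+F|\sim e^{yt(\theta)}$, the function $F$ may grow exponentially. For $y\ge\tau$ put
$$F^\sharp=(1+F)e^{iz|t(\theta)|}(1-iz|t(\theta)|)-1,$$
and extend it to $y\le-\tau$ by the symmetry above. It is holomorphic and $O(|z|)$ in both half-planes. Cauchy's formula gives
$$\Pi[g_\theta F^\sharp]=g_\theta F^\sharp-\zeta g_\theta\sum_{z_l\ne0}Q_lF^\sharp(z_l)/z_l.\tag{2.9}$$
On $\Gamma_+$ we have $|F^\sharp-F|\lesssim\min(|zt|^2,|zt|)$. Thus
$$\|g_\theta(F^\sharp-F)\|^2\lesssim\int|t|^3d\theta\lesssim R^{-1}\|t\|_2^2.$$

Only the sum in (2.9) is left. For $\tau\le\rho\le N$ we have $|F^\sharp-F|(i\rho)\lesssim\rho^2t^2$. Group the indices by the dyadic value of $\rho_l$. Replacing $F^\sharp$ by $F$ then changes the sum by $O(N\|t\|_\infty\|t\|_2)$ in $L^2(S^1)$. By (2.7), this contributes $O(R^{-1/2}\|t\|_2)$.

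By Lemma 1(b), $F(i\rho)$ is bounded and holomorphic in the angle on a strip of half-width $c\rho^{-1/2}$. So $\|Q_lF(z_l)\|_2\lesssim e^{-c|l|/\sqrt{\rho_l}}$. Since $|l|/\sqrt{\rho_l}\ge\max(\lambda^2,|l|/\sqrt N)$, these terms sum to $O(\varepsilon^2)$. This proves (a).

(b) Let $G=\chi v_\theta/(z^2k'_\theta g_\theta)$ and $X=zG$. By (2.5), $X=\chi|z|^\alpha X_0$ with $\|X_0\|_{L^2}\lesssim\|v\|_2$. The identity $\zeta\mathcal CG(\zeta)=\mathcal CX(\zeta)-\mathcal CX(0)$ gives
$$\mathcal Lv=\zeta g_\theta\Big[\mathcal CX(\zeta)-\sum_lQ_l\mathcal CX(z_l)\Big].$$
Since $m_N(\zeta)/|\zeta|\le1/N$, the first term has squared operator norm $O(N^{2\alpha-2})$.

The map $v\mapsto Q_l\mathcal CX(z_l)$ has rank one, and $\|Q_l\mathcal CX(z_l)\|_2\le s_l\|Q_lX_0\|_{L^2}$, where
$$s_l^2=\int_{\Gamma_+\cup\Gamma_-}\frac{|z|^{2\alpha}|dz|}{|z-z_l|^2}\lesssim\langle z_l\rangle^{2\alpha-1}\lesssim\lambda^6\langle l\rangle^{4\alpha-2}+N^{2\alpha-1}.$$
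Here we used $\alpha<\frac12$. By (2.7), the terms with $|l|\le n$ have squared Hilbert–Schmidt norm $O(N^{-1}\sum_{|l|\le n}s_l^2)$. Those with $|l|>n$ have squared operator norm $O(N^{-1}\sup_{|l|>n}s_l^2)$. Finally, $\|\mathcal SA'\|_{HS}^2\le(4n+2)\|A'\|_{op}^2$ for any operator $A'$. Adding the three parts proves (b). ∎

Now fix $g_0\in\mathcal F$, with body $B_0$. Let $\mathcal G$ be the set of $f\in\mathcal F$ that satisfy the bounds on $t$ and $f_\theta/g_\theta$ in (2.6) with $g=g_0$. Use polar coordinates about the centre of a disc of radius $1/A$ in $B_0$, and write $r_0=r_{B_0}$. By (2.3), $|r_B-r_0|\le1/(2N)$ on $\mathcal G$ when $\Lambda$ is large. For $f=\varphi1_B\in\mathcal G$, put
$$\varphi_0(\vartheta)=\varphi(r_0(\vartheta),\vartheta),\qquad\Xi_f=\big(\varphi_0\,(r_B-r_0),\ \varphi_0/N\big)\in L^2(S^1)^2.$$

**Lemma 4** (a) There is an operator $\mathcal T:\mathcal H_N\to L^2(S^1)^2$, determined by $g_0,n,N$, of rank at most $4n+2$ and norm $O(N^{1/2})$, such that
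$$\|\mathcal TJf-\Xi_f\|_2\lesssim n^{-\beta}+N^{-2}\qquad(f\in\mathcal G).$$

(b) For $f,g\in\mathcal G$ and $D=\|\Xi_f-\Xi_g\|_2$,
$$\|t\|_2\lesssim D,\qquad\|m_RJ(f-g)\|\lesssim R^{-1/2}(D+R^{-p}),\qquad\|f-g\|_2^2\lesssim D+R^{-2}.$$

**Proof.** (a) Choose $\omega_1,\omega_2\in C_c^\infty(-1,1)$ with mean zero and constant on $[-\frac12,\frac12]$. Require $(\omega_i(0),\int_{-1}^0\omega_i)$ to be $(1,0)$ for $i=1$ and $(0,1)$ for $i=2$. Let
$$T_iv=\sum_{|l|\le n}Q_l\int\omega_i(N(r-r_0(\vartheta)))\,v(r,\vartheta)\,dr.$$
For $v=f$, the two integrals equal $\Xi_f+O(N^{-2})$. Since $\Xi_f$ is bounded in $C^\beta$, the Fourier truncation costs $O(n^{-\beta})$.

For a trigonometric polynomial $a$ of degree at most $n$, we have $\langle T_iv,a\rangle=\langle v,\phi\rangle$ with $\phi=r^{-1}a(\vartheta)\omega_i(N(r-r_0))$. Since $n\le N$, $\|\phi\|_{H^1}\lesssim N^{1/2}\|a\|_2$. Since $\omega_i$ has mean zero, an integration by parts in $r$ gives $\|\phi\|_{H^{-1}}\lesssim N^{-3/2}\|a\|_2$.

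Now $s/m_N(s)\le s+N^2/s$, so (2.5) yields $\|T_iv\|_2\lesssim N^{1/2}\|m_NJv\|$. Define $\mathcal TJv=(T_1v,T_2v)$. Extend $\mathcal T$ by continuity, and by zero on the orthogonal complement of the range of $J$.

(b) Put $\eta=\varphi-\psi$ and $\eta_0=\varphi_0-\psi_0$. Then
$$\Xi_f-\Xi_g=\big(\varphi_0\Delta+\eta_0(r_{B'}-r_0),\ \eta_0/N\big),\qquad\varphi_0\sim1.$$
With (2.3), this gives $\|t\|_2\lesssim D$ and $\|\eta\|_{L^2(\partial B')}\lesssim ND+1/R$.

We claim that $\|\eta\|_{L^2(B')}\lesssim1/R$. Take a smooth $\Psi$ supported within $\frac1{10}$ of $(1,0)$, with $\int\Psi=1$ and $\int u\Psi(u)du=0$. Put $\rho=\sqrt R$. Each $x\in B'$ lies in a disc of radius $1/A$ inside $B'$. So for one of a fixed finite set of rotations of $\Psi$, the set $x+\rho^{-1}\operatorname{supp}\Psi$ lies at depth $\gtrsim1/\rho$ in $B'$, and hence also in $B$. Taylor's formula gives
$$\eta(x)=\int\Psi(u)(f-g)(x+u/\rho)\,du+O(\rho^{-2}).$$
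On $\Gamma_+$ we have $|f_\theta-g_\theta|\lesssim|z|^{-3/2}m_R$. By (2.5) with $w(s)=(1+s/\rho)^{-2}$, each of these convolutions has $L^2$ norm $O(\rho^{p-1/2}R^{-p})=O(1/R)$. This proves the claim.

Since $f-g=\varphi(1_B-1_{B'})+\eta1_{B'}$, the bound for $\|f-g\|_2^2$ follows.

Interpolation with the $C^2$ bound gives $\|\eta\|_{H^1(B')}\lesssim R^{-1/2}$. Using $\nabla(\eta1_{B'})=1_{B'}\nabla\eta-\eta\nu\,ds_{\partial B'}$ and (2.4), we obtain
$$\|P_\rho(f-g)\|_2\lesssim\rho^{1/2}D+\rho^{-1/2}(ND+1/R)+\rho^{-1}R^{-1/2}$$
for every dyadic $\rho$. Multiply by $m_R(\rho)/\rho$ and sum. Since $\frac32<p<2$, (2.5) gives
$$\|m_RJ(f-g)\|\lesssim R^{-1/2}D+R^{-3/2}(ND+1/R)+R^{-p-1/2},$$
which implies the remaining bound. ∎

The last two lemmas serve the lower bound. Below, $|D^Kv|$ is the largest $K$th directional derivative of $v$. A *Gevrey cutoff* is a compactly supported function with $|D^Kv|\le C^{K+1}K!^2$ for all $K$.

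**Lemma 5** There are $C_1,c>0$ with the following property. Let $\Phi$ be smooth, real and odd on $\mathbb R^2$, and zero near the origin. For $K\ge1$ put $\kappa=C_1^KK!\,\|D^Ke^{i\Phi}\|_\infty$. If $\kappa+\|\nabla\Phi\|_\infty\le c$, then some $k_\Phi\in\mathcal K$ satisfies
$$|\hat k_\Phi-e^{i\Phi}\hat k_*|\le\kappa|\hat k_*|\quad\text{on }\mathbb R^2.$$

**Proof.** Let $\omega\ge0$ be a radial Gevrey cutoff supported in $\mathbb D/2$ and equal to $1$ near $0$. Let $\mu$ be $\omega$ times the inverse Fourier transform of $e^{i\Phi}$. It is real, and
$$\hat\mu(\xi+i\upsilon)=(2\pi)^{-2}\int e^{i\Phi(\xi-u)}\hat\omega(u+i\upsilon)\,du=e^{i\Phi(\xi)}+O(\|\nabla\Phi\|_\infty)\qquad(|\upsilon|\le2\tau).$$
All moments of $\hat\omega$ of positive order vanish, and $\int|u|^K(|\hat\omega|+|\nabla\hat\omega|)du\le C^KK!^2$. By Taylor's formula, both $\|\hat\mu-e^{i\Phi}\|_\infty$ and $|\nabla\hat\mu(0)|$ are at most $C^KK!\,\|D^Ke^{i\Phi}\|_\infty$.

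Subtract $(a_0+a\cdot x)\omega$ from $\mu$, with real coefficients of this order, so that $\hat\mu(0)=1$ and $\nabla\hat\mu(0)=0$. For large $C_1$ and small $c$, we then have $\|\hat\mu-e^{i\Phi}\|_\infty\le\kappa$ and $\frac12\le|\mu_\theta|\le2$ in $|y|\le2\tau$. Take $k_\Phi=k_**\mu$. ∎

**Lemma 6** Let $(s,v)$ be a random pair in a separable real Hilbert space, independent of the white noise $W$. Suppose that $\|s\|,\|s+v\|\le S\le1$, $\|v\|\le V$ and $Ev=0$. Then the squared Hellinger distance between the laws of $s+W$ and $s+v+W$ is $O(S^2V^2)$.

**Proof.** Translating both laws, we may assume $Es=0$, at the cost of doubling $S$. Let $q_0,q_1$ be their densities with respect to the law of $W$. Jensen's inequality gives $q_0\ge e^{-2}$. So it suffices to bound
$$E(q_1-q_0)^2=E\int_0^1\!\!\int_0^1\partial_a\partial_b\,e^{\langle s+av,\,s'+bv'\rangle}\,da\,db,$$
where $(s',v')$ is an independent copy. The integrand is $\langle v,v'\rangle+O(S^2V^2)$, and $E\langle v,v'\rangle=0$. ∎

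We can now prove the main result.

**Theorem** Let $0<\alpha<\frac12$, $\beta\ge2$ and $A\ge4$. Let $\mathcal F$ and $\mathcal K=\mathcal K(L)$ be as in Definitions 1 and 2, with $k_*\in\mathcal K(L/2)$. Put
$$\gamma=\min\Big\{1,\ \frac{2\beta}{2\beta+4\alpha-1},\ \frac{8\beta}{(2\beta+1)(2\alpha+3)}\Big\}.$$
Then there is $C>0$ such that, for all small $\varepsilon$,
$$\varepsilon^\gamma\big(\log\tfrac1\varepsilon\big)^{-C}\le\mathcal M(\varepsilon)\le\varepsilon^\gamma\big(\log\tfrac1\varepsilon\big)^{C}.$$
The lower bound already holds for the indicators of bodies of constant width in $\mathcal F$.

**Proof.** We prove two lower bounds and then construct the estimator.

*A hypercube of constant width.* Fix a nonzero $b\in C_c^\infty(0,1)$ with $b\ge0$. Let $n\ge8$ and $0<a\le cn^{-\beta}$. For $\sigma\in\{0,1\}^n$ put
$$t_\sigma(\theta)=a\sum_{j=0}^{n-1}\sigma_j\,b(n\theta/\pi-j)\qquad(0\le\theta\le\pi),$$
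and extend it by $t_\sigma(\theta+\pi)=-t_\sigma(\theta)$. Let $f_\sigma$ be the indicator of the body with support function $\frac12+t_\sigma$. For small $c$, $f_\sigma\in\mathcal F$. By (2.3),
$$\|f_\sigma-f_{\sigma'}\|_2^2\sim\|t_\sigma-t_{\sigma'}\|_1\sim\frac an\,\#\{j:\sigma_j\ne\sigma'_j\}.\tag{2.10}$$

*First lower bound.* Let $\omega$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$$\Phi_\sigma(\rho\theta)=\rho\,t_\sigma(\theta)\,\omega(\rho/n^2).$$
This function is odd, $|\nabla\Phi_\sigma|\lesssim an$, and $|D^2e^{i\Phi_\sigma}|\lesssim a$. Lemma 5 with $K=2$ gives $k_\sigma\in\mathcal K$ with $\hat k_\sigma=(e^{i\Phi_\sigma}+O(a))\hat k_*$.

Consider the $L^2$ norm of $e^{i\Phi_\sigma}\hat f_\sigma-\hat f_0$ on the dyadic annulus of radius $\rho$. For $\rho\le4n^2$ it is $O(a\rho^{1/2})$, by (2.4) and Lemma 1(a). For $\rho>4n^2$ it is $O(an^2\rho^{-1/2})$, by Lemma 1(c). Hence
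$$\|k_\sigma*f_\sigma-k_**f_0\|_2^2\lesssim a^2+a^2\sum_\rho\rho^{-2\alpha}\min(\rho,n^4/\rho)\lesssim a^2n^{2-4\alpha}.$$
If $a\le c\varepsilon n^{2\alpha-1/2}$, all Kullback divergences from the model $(f_0,k_*)$ are therefore at most $n/200$.

By the Varshamov–Gilbert bound, there are at least $2^{n/8}$ vertices at Hamming distance at least $n/8$ from each other and from $0$. Fano's method ([11], Lemma 2.9 and Theorem 2.5) and (2.10) give
$$\mathcal M(\varepsilon)\gtrsim\min(n^{-\beta},\ \varepsilon n^{2\alpha-1/2}).$$
The choices $n=8$ and $n\sim\varepsilon^{-2/(2\beta+4\alpha-1)}$ yield
$$\mathcal M(\varepsilon)\gtrsim\varepsilon+\varepsilon^{2\beta/(2\beta+4\alpha-1)}.\tag{2.11}$$

*Second lower bound.* Put $M=\lambda^4$ and $R_1=(C_2M/\varepsilon)^{1/p}$, with $C_2$ large. Now let $\omega$ be an even Gevrey cutoff supported in $(-1,1)^2$ and equal to $1$ on $[-\frac12,\frac12]^2$. Define a random phase, independent of $\sigma$, by
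$$\Phi(\xi)=\sum_{j\in\mathbb Z^2,\ M|j|\ge R_1}u_j\,\omega(\xi/M-j).$$
The $u_j$ are uniform on $[-\pi,\pi]$ and independent, except that $u_{-j}=-u_j$.

Gevrey bounds are preserved by exponentiation, so $|D^Ke^{i\Phi}|\le(C/M)^KK!^2$. Lemma 5 applies with $K=\lceil\lambda\rceil$ and $\kappa\le(CK^3/M)^K\le\varepsilon^2$. We use the law of $k_\Phi$ as a prior on $\mathcal K$. Replacing $\hat k_\Phi$ by $e^{i\Phi}\hat k_*$ changes the law of $Y$ by $O(\varepsilon)$ in total variation. Let $\mathbb P_\sigma$ be the mixture law after this replacement.

Let $\sigma,\sigma'$ differ in one coordinate, and put $d=f_{\sigma'}-f_\sigma$. By (2.4), $\|P_\rho d\|_2^2\lesssim\rho a^2/n$. Divide the frequency plane into the cells $M(j+[-\frac12,\frac12]^2)$. Let $\Omega_0$ be the union of the cells with $M|j|<R_1$. Group the other cells into $\Omega_1,\dots,\Omega_4$ according to $j\bmod2$. These five sets are symmetric about the origin. We change $\hat f_\sigma$ into $\hat f_{\sigma'}$ on one set at a time.

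For $\Omega_0$, condition on $\Phi$. The squared Hellinger distance of this step is $O(\varepsilon^{-2}\int_{\Omega_0}|\hat k_*\hat d|^2)$.

For each other set, condition on the phases of the remaining three classes. The blocks $\pm M(j+(-1,1)^2)$ of the chosen class are disjoint. The projections of $Y/\varepsilon$ on these blocks are now independent, each depending on one phase $u_j$, and the rest of the data is unchanged.

On the cells $\pm j$, the change $v_j$ of the signal is $e^{\pm iu_j}$ times a fixed function. Thus $Ev_j=0$, and $\|v_j\|$ is deterministic. By Lemma 1(a), the signal on the block has norm at most
$$CM\varepsilon^{-1}(M|j|)^{-p}\le(R_1/M|j|)^p\le1,$$
both before and after the change. So Lemma 6 applies to each block.

The squared Hellinger distance $H^2$ is subadditive over products and jointly convex. Combining the five steps by the triangle inequality, we get
$$H^2(\mathbb P_\sigma,\mathbb P_{\sigma'})\lesssim\frac{a^2}{n\varepsilon^2}\sum_\rho\rho^{1-2\alpha}\min(1,R_1/\rho)^{2p}\lesssim\frac{a^2R_1^{1-2\alpha}}{n\varepsilon^2}\le\frac{a^2R_1^4}n.$$
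Take $n=\lceil R_1^{4/(2\beta+1)}\rceil$ and $a=cn^{-\beta}$ with $c$ small. Then neighbouring vertices have mixture laws within $\frac12$ in total variation. By Assouad's lemma ([11], Theorem 2.12), every estimator of $\sigma$ has worst-case expected Hamming error at least $n/4$. With (2.10),
$$\mathcal M(\varepsilon)\gtrsim a\sim(\varepsilon/\lambda^4)^{8\beta/((2\beta+1)(2\alpha+3))}.$$
This and (2.11) prove the lower bound.

*Upper bound.* Let $n=\lceil\varepsilon^{-\gamma/\beta}\rceil$. Since $\gamma/\beta\le\frac12<\frac1p$, we have $n\le N$. Put $j_*=\lceil2\lambda\rceil$. By adding auxiliary Gaussian noise, split $Y$ into independent copies $Y_0,\dots,Y_{j_*}$ of noise level $\varepsilon'=\varepsilon\sqrt{j_*+1}$, and restrict them to $2\mathbb D$. The auxiliary randomness can be averaged out at the end by Jensen's inequality.

To make all choices measurable, fix an enumerated countable subset of $\mathcal F\times\mathcal K$ that is dense for locally uniform convergence of $h_B$, $\varphi$ and $k_\theta(z)$. We always choose its first eligible member. Let $\mathcal P$ consist of those members $(g,k')$ for which
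$$\Big|k'_\theta(z)g_\theta(z)-\int_{2\mathbb D}e^{-iz\theta\cdot x}\,Y_0(dx)\Big|\le2\varepsilon\lambda^2\qquad(\theta\in S^1,\ |z|\le R,\ |y|\le2\tau).$$

The noise in this integral is $\varepsilon'$ times a Gaussian field of bounded variance, which is $O(R)$-Lipschitz in mean square. By Dudley's bound and Gaussian concentration, the noise is uniformly at most $\varepsilon\lambda^2$ on an event $\mathcal E$ of probability at least $1-\varepsilon^2$. On $\mathcal E$, the true pair $(f,k)$ is a limit of members of $\mathcal P$.

Since $4\varepsilon\lambda^2\le c_0R^{-p}/\log R$, Lemma 2 applies to any two members of $\mathcal P$. On $\mathcal E$ it also applies to the true pair and any member.

If $\mathcal P$ is empty, put $\tilde f=0$. Otherwise choose $(g_0,k_0)\in\mathcal P$, and use $g_0$ to define $\Xi$ and $\mathcal T$. For $0\le j<j_*$, compute
$$\tilde\Xi_j=\Xi_{g_j}+\mathcal T\mathcal L_{g_j,k_j}(Y_{j+1}-k_j*g_j).$$
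This is well defined because the operator has finite rank. Choose $(g_{j+1},k_{j+1})\in\mathcal P$ to minimize $\|\Xi_g-\tilde\Xi_j\|_2$ to within $\varepsilon$. The estimator is $\tilde f=g_{j_*}$.

Work on $\mathcal E$, which depends only on $Y_0$, and put $D_j=\|\Xi_f-\Xi_{g_j}\|_2$. The choice of $g_{j+1}$ gives $D_{j+1}\le2\|\tilde\Xi_j-\Xi_f\|_2+\varepsilon$. By Lemmas 3(a) and 4,
$$D_{j+1}\le C\Lambda^{-1/2}D_j+C(n^{-\beta}+N^{-2}+R^{-p}+\varepsilon)+2Z_j,\tag{2.12}$$
where $Z_j$ is the norm of the noise in $\tilde\Xi_j$ and $C$ does not depend on $\Lambda$. Fix $\Lambda$ so that $C\Lambda^{-1/2}\le\frac12$. The middle term of (2.12) is then $O(\lambda^4\varepsilon^\gamma)$.

The copy $Y_{j+1}$ is independent of all earlier choices. So Lemma 3(b) gives, conditionally on them,
$$EZ_j^2=\varepsilon'^2\|\mathcal T\mathcal L_{g_j,k_j}\|_{HS}^2\lesssim\lambda^8\big(\varepsilon^2+\varepsilon^2n^{4\alpha-1}+\varepsilon^2nN^{2\alpha-1}\big).$$
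Recall that $n^{-\beta}\sim\varepsilon^\gamma$, and note that $\varepsilon^2N^{2\alpha-1}\le N^{-4}$. The three terms in the definition of $\gamma$ give, in order,
$$\varepsilon^2\le\varepsilon^{2\gamma},\qquad\varepsilon^2n^{4\alpha-1}\lesssim\varepsilon^{2\gamma},\qquad nN^{-4}\lesssim\lambda^{16/p}\varepsilon^{2\gamma}.$$

Since $D_0\lesssim1$ and $2^{-j_*}\le\varepsilon$, iterating (2.12) yields $E[D_{j_*}1_{\mathcal E}]\le\lambda^C\varepsilon^\gamma$. The loss is bounded off $\mathcal E$. So Lemma 4(b) gives
$$E\|\tilde f-f\|_2^2\lesssim\lambda^C\varepsilon^\gamma+R^{-2}+\varepsilon^2\lesssim\lambda^C\varepsilon^\gamma,$$
uniformly over $\mathcal F\times\mathcal K$. ∎

**Remark** The three regimes meet at $(\alpha,\beta)=(\frac14,\frac72)$. The third term of $\gamma$ is smaller than the second exactly when $\beta<\frac72$. The kernels in the lower bounds satisfy $|\hat k|=(1+o(1))|\hat k_*|$, so the loss comes from the unknown phase. These kernels need not be positive, and we do not claim the lower bound for the subclass of nonnegative kernels. We have not determined the exact logarithmic factors, and we make no claim of computational efficiency.
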